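\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\bz{\mathbf z}
\def\be{\mathbf e}
\def\bnu{\boldsymbol\nu}
\def\RR{\mathbb R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\D{\mathcal D}
\def\Comp{\mathrm{Comp}}
\def\Proj{\mathrm{Proj}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{The Exact Price of Accuracy-Independent Schedules for Variance Reduction in Non-Convex Finite Sum Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

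\begin{document}
\maketitle

\begin{abstract}
The Prob-SARAH algorithm of Zhong, Li and Lahiri fixes its step sizes and batch sizes without knowing the target accuracy $\varepsilon$. Its complexity exceeds the tuned rate $\varepsilon^{-3}\wedge\sqrt n\,\varepsilon^{-2}$ by logarithmic factors, and it depends on the range of the objective instead of the initial gap. We determine how much of this loss can be removed. Consider gradient descent with predetermined step sizes and budgets, driven by any linear estimator that uses fresh mini-batches and is exact in the absence of noise. Such a method can have complexity $O(\varepsilon^{-3}\varphi(1/\varepsilon))$ at all accuracies, uniformly in $n$, if and only if $\int^\infty dz/(z\varphi(z)^2)<\infty$. In particular, an overhead of $\sqrt{\log(1/\varepsilon)}$ is impossible, while every larger power of the logarithm is attainable. For a given $n$, the best overhead is of order $\sqrt{\log n}\wedge(\text{range}/\text{initial gap})$. The lower bounds come from an instance that converts sampling noise into permanent increases of the objective. SARAH attains them with high probability.

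\medskip
\noindent\textit{\textbf{Keywords:}} variance reduction, non-convex optimization, anytime guarantees, lower bounds
\end{abstract}

\section{Introduction}

We study the search for an approximate stationary point of a finite sum
\[
f(\bx)=\frac1n\sum_{i=1}^n f_i(\bx),\qquad \bx\in\D\subset\RR^d,
\]
where $\D$ is compact and each $f_i$ is $L$-smooth, possibly non-convex, and has gradient norm at most $\alpha$. The goal is an output $\hat\bx$ with $\PP(\|\nabla f(\hat\bx)\|\le\varepsilon)\ge1-\delta$. Let $\Delta$ bound the initial gap $f(\bx_0)-\min_\D f$. For fixed $\delta$ and small $\varepsilon$, recursive gradient methods \citep{nguyen,fang,wang} that are tuned to $\varepsilon$ use on the order of
\begin{equation}\label{eq:tuned}
T^*(\varepsilon)=\frac{L\Delta\alpha}{\varepsilon^3}\wedge\frac{\sqrt n\,L\Delta}{\varepsilon^2}
\end{equation}
component gradients.

One would prefer a single run that serves every accuracy. \citet{zhong} call an algorithm \emph{$\varepsilon$-semi-independent} if it needs $\varepsilon$ only to select its output. They obtain this property for Prob-SARAH, a version of SARAH whose batch sizes grow on a fixed schedule. Their Theorem 3.1 loses two things relative to \eqref{eq:tuned}: it has extra logarithms, and it replaces $\Delta$ by the range $\max_\D f-\min_\D f$. Their Theorem C.2 restores the initial gap, but it uses $\varepsilon$ and gives only the second term of \eqref{eq:tuned}.

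This paper shows that a better schedule or estimator can remove either loss, but not both. We find the exact trade-off.

\subsection{Related Works}
\begin{itemize}
\item \textbf{Accuracy-Independent Variance Reduction:} The notion of $\varepsilon$-independence is due to \citet{leijordan}. \citet{horvath} achieve it for non-convex sums in expectation, up to logarithms. The analysis of STORM with step sizes of order $t^{-1/3}$ also carries a logarithm \citep{storm}. \citet{stormplus} remove it by assuming bounded function values, and \citet{metastorm} drop that assumption at a logarithmic cost. \citet{jiang} avoid both by using the horizon, or by restarting with a doubled horizon. High-probability analyses such as \citet{zhong} and \citet{luo} have factors of $\log(T/\delta)$. We know of no earlier result showing that a loss is necessary for accuracy-independent variance reduction.

\item \textbf{Lower Bounds:} \citet{arjevani} prove an oracle lower bound of order $\varepsilon^{-3}$ under mean-squared smoothness. \citet{peng} prove one of order $\sqrt n\,\varepsilon^{-2}$ for individually smooth sums. Both concern a single accuracy. In convex Lipschitz optimization, \citet{jain} conjectured that the last iterate must lose a logarithmic factor when the horizon is unknown, and \citet{kornowski} proved such a loss. Our bounds hold for the best iterate. The closest technique is that of \citet{drori} for SGD, in which one coordinate keeps the gradient large while noise in fresh orthogonal directions raises the objective. We borrow this idea. To apply it to estimators that have memory and can correct their past errors, we add a counting argument and a mechanism that makes each rise irreversible.
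\end{itemize}

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{All attainable rates:} Let $\theta_k$ be the efficiency of a method at budget $2^k$, relative to the tuned cost $L\Delta\alpha/\varepsilon^3$. Up to constants, the attainable sequences $(\theta_k)$ are exactly those with $\sum_k\theta_k^2\le1$ (Theorems \ref{thm:lower} and \ref{thm:upper}). This gives the integral test in the abstract.
\item \textbf{The price for finite sums:} If the range is at most $\bar\Delta$, the best overhead over \eqref{eq:tuned} is of order $\sqrt{\log n}\wedge(\bar\Delta/\Delta)$ (Theorem \ref{thm:price}).
\item \textbf{The logarithm of standard schedules:} With constant batch sizes and step sizes of order $t^{-1/3}$, the worst-case gradient norm is at least of order $T^{-1/3}\sqrt{\log T}$, whatever the estimator weights (Corollary \ref{cor:storm}).
\end{itemize}
The lower bounds apply to the class of methods in Section \ref{sec:methods}. They are not oracle lower bounds, and cannot be, since discarding all progress and restarting from $\bx_0$ avoids them (Remark \ref{rem:restart}).

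\subsection{Notation}
We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $\delta\in(0,1/2]$ and $\ell=\lceil\log(2/\delta)\rceil$.

\section{Scheduled Methods}\label{sec:methods}

A \emph{schedule} consists of deterministic step sizes $\eta_t>0$ and integer budgets $0=N_0<N_1<\cdots$. It may depend on $n,L,\alpha,\Delta,\bar\Delta$ and $\delta$. The step sizes need not be monotone or bounded. A \emph{scheduled method} is an instance of Algorithm \ref{alg} that evaluates at most $N_t$ gradients to produce $\bx_t$. Subject to this budget, its batch sizes, evaluation points and weights may be random, and may depend on all indices and gradients seen so far.

\begin{algorithm}[h]
\caption{Scheduled method}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots$}
\STATE Draw a fresh uniform batch of indices, with or without replacement.
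\STATE For each index $i$ in the batch, evaluate $\nabla f_i$ at one or more of $\bx_0,\ldots,\bx_t$.
\STATE Let $\bnu_t$ be a linear combination of all gradients evaluated so far. The weights of those evaluated at $\bx_t$ must sum to $1$. For each $t'<t$, the weights of those evaluated at $\bx_{t'}$ must sum to $0$.
\STATE $\bx_{t+1}\leftarrow\Proj(\bx_t-\eta_t\bnu_t,\D)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 ensures that $\bnu_t=\nabla f(\bx_t)$ when all components are equal. The estimators of SGD, SVRG and STORM satisfy it. So does SARAH, which runs in epochs. Epoch $j$ has $K_j$ steps. Its first step uses a checkpoint, the average of $B_j$ gradients at the current point. Each later step draws a batch $\mathcal I_t$ of size $b_j$ and sets
\[
\bnu_t=\bnu_{t-1}+\frac1{b_j}\sum_{i\in\mathcal I_t}\big(\nabla f_i(\bx_t)-\nabla f_i(\bx_{t-1})\big).
\]
Prob-SARAH takes $\eta_t=1/(4L)$, $B_j=K_j^2=j^2\wedge n$, and $b_j$ of order $K_j\log(j/\delta)$. Appendix \ref{app:remarks} comments further on the class.

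\section{Theoretical Results}

\subsection{Technical Assumptions}
The first assumption collects Assumptions 3.1--3.3 of \citet{zhong}. The dimension $d$ is finite but arbitrary.

\begin{assumption}[Regularity]\label{as:reg}
On the compact set $\D$, each $\nabla f_i$ is $L$-Lipschitz and has norm at most $\alpha$. The function $f$ has a minimizer in the interior of $\D$. Together with its gradient, $f$ extends to an $L$-smooth function on $\RR^d$ with $f(\Proj(\bx,\D))\le f(\bx)$ for all $\bx$.
\end{assumption}

\begin{assumption}[Initial gap and range]\label{as:gap}
We have $\bx_0\in\D$, $f(\bx_0)-\min_\D f\le\Delta$ and $\max_\D f-\min_\D f\le\bar\Delta$, where $\Delta\le\bar\Delta\le\infty$.
\end{assumption}

An \emph{instance} is a problem that satisfies both assumptions. Unless stated otherwise, $\bar\Delta=\infty$. In the notation of \citet{zhong}, our $\alpha,\Delta,\bar\Delta$ are $\alpha_M,\Delta_f^0,\Delta_f$.

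\subsection{Main Results on Complexity}

\begin{definition}[Complexity and efficiency]
For a scheduled method, $\Comp(\varepsilon,\delta)$ is the least $T$ such that, on every instance,
\[
\PP\Big(\min_{t:\,N_t\le T}\|\nabla f(\bx_t)\|\le\varepsilon\Big)\ge1-\delta .
\]
The rate of the method, and its efficiency at budget $2^k$, are
\[
R(T)=\inf\{\varepsilon:\Comp(\varepsilon,\delta)\le T\},\qquad
\theta_k=\frac{L\Delta\alpha}{2^kR(2^k)^3}.
\]
\end{definition}

The method is credited with its best iterate, which strengthens the lower bounds. In the upper bounds, selecting a good iterate has lower-order cost (Remark \ref{rem:select}).

\begin{theorem}[Lower bound]\label{thm:lower}
There is an integer $k_0$, depending only on $L\Delta/\alpha^2$, such that every scheduled method satisfies
\[
\sum_{k\ge k_0:\ 2^k\le\sqrt n/4}\theta_k^2\le C .
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:upper}
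There is an integer $k_1$, depending only on $L\Delta/\alpha^2$ and $\delta$, with the following property. For any numbers $\vartheta_k\ge0$ with $\sum_{k\ge k_1}\vartheta_k^2\le c/\ell^2$, there is a schedule for SARAH that has $\theta_k\ge\vartheta_k$ for all $k\ge k_1$ and all $n$. On each instance, the guarantees for all $k$ hold on a single event of probability at least $1-\delta$.
\end{theorem}

A method tuned to one accuracy can spend the whole sum on one $k$. A method that serves all accuracies has to spread it.

\begin{corollary}[Integral test]\label{cor:test}
Fix $L,\alpha,\Delta,\delta$ and a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$. The following are equivalent.
\begin{enumerate}
\item There is a constant $C'$ such that, for every $n$, some scheduled method has $\Comp(\varepsilon,\delta)\le C'\varepsilon^{-3}\varphi(1/\varepsilon)$ for all $\varepsilon\le1$.
\item $\displaystyle\int_1^\infty\frac{dz}{z\,\varphi(z)^2}<\infty$.
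\end{enumerate}
\end{corollary}

For example, the overhead $(\log z)^{1/2}(\log\log z)^{a}$ at $z=1/\varepsilon$ is attainable exactly when $a>1/2$. The next theorem includes both terms of \eqref{eq:tuned} and a bound on the range.

\begin{theorem}[Price for finite sums]\label{thm:price}
There are $\varepsilon_0$ and $n_0$, depending only on $L,\alpha,\Delta,\delta$, such that for all $n\ge n_0$ and $\bar\Delta\in[\Delta,\infty]$,
\[
\inf_{\text{scheduled methods}}\ \sup_{\varepsilon\le\varepsilon_0}\ \frac{\Comp(\varepsilon,\delta)}{T^*(\varepsilon)}
=\Theta\Big(\sqrt{\log n}\wedge\frac{\bar\Delta}{\Delta}\Big).
\]
The lower constant is absolute, and the upper constant depends only on $\delta$.
\end{theorem}

Thus a bound for a scheduled method that has no logarithm and is uniform in $n$ must grow linearly with the range.

\begin{corollary}[Standard schedules]\label{cor:storm}
Suppose that a schedule satisfies $\sum_{t:\,N_{t+1}\le T}(\eta_t\wedge L^{-1})=\Theta(T^{2/3})$. Then every method with this schedule has
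\[
R(T)\ge c'\,T^{-1/3}\sqrt{\log T}\qquad\text{for }T_0\le T\le\sqrt n/8,
\]
where $c'>0$ and $T_0$ depend only on the schedule and on $L,\alpha,\Delta$.
\end{corollary}

This covers $\eta_t=\Theta(t^{-1/3})$ with $N_t=\Theta(t)$, and constant step sizes with $N_t=\Theta(t^{3/2})$. For large $n$, both need at least of order $\varepsilon^{-3}\log^{3/2}(1/\varepsilon)$ gradients.

\subsection{Proof Sketch}
We ignore constants here and take $L=\alpha=1$. Full proofs are in Appendices \ref{app:detail}--\ref{app:proofs}.

One coordinate of the hard instance is a noiseless \emph{clock}. It moves down a ramp of slope $u$, so the gradient norm is at least $u$. We cut the ramp into cells of unit length. While the clock crosses a cell, the components push a new block of coordinates in mutually orthogonal directions. The step sizes in a cell sum to $1/u$, and Line 4 forces the pushes to have this total weight. If $m$ components are drawn in the cell, Cauchy--Schwarz shows that the block moves by at least $1/(u\sqrt m)$, whatever the weights.

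When $m\ll u^{-2}$, this displacement carries the block out of a well. A second noiseless coordinate, the \emph{latch}, then slides into a region where the objective no longer depends on the block. The estimator cannot undo the resulting rise, which we make twice as large as the descent of the ramp over the cell.

Now consider a stage with budget $T$ whose step sizes sum to $H$. It has $uH$ cells, and at most $u^2T$ of them receive enough samples to prevent the rise. The net gain is therefore $u^2H-Cu^3T$. For the best $u$, this is of order $H^3/T^2$.

Let $A_k$ be the gap accumulated by budget $2^k$, and let $H_k$ be the sum of the step sizes in stage $k$. The instance can spend this gap on a ramp of slope $\sqrt{A_k/H_k}$. For regular schedules this gives
\[
\theta_k^2\lesssim\frac{\Delta^2H_k^3}{4^kA_k^3}\approx\Delta^2\,\frac{A_{k+1}-A_k}{A_k^3}.
\]
The right side sums to about $\Delta^2\int_\Delta^\infty A^{-3}\,dA$, which is a constant.

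For the converse, we treat the whole sequence of SARAH errors as one vector-valued martingale. A single concentration inequality then controls the entire run, without a union bound over time.

\section{Conclusion}
We have characterized, up to constants, the rates that one predetermined run of a variance-reduced method can attain at all accuracies. The logarithmic overhead of Prob-SARAH can be reduced to $\sqrt{\log n}$ while the range is replaced by the initial gap, and no scheduled method does better. The lower bound does not cover data-dependent step sizes, heavy-ball momentum, or reuse of a mini-batch at later iterates. We do not know whether the last two can lower the price.

\appendix

\section{Remarks and Examples for the Model}\label{app:remarks}

\begin{remark}[Random costs]
The lower bound is proved path by path, so it is enough that the budgets hold for all $t$ with probability $7/8$. It therefore applies to methods with random epoch lengths and deterministic step sizes, such as PAGE \citep{page}, when they are charged such a budget.
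\end{remark}

\begin{remark}[Prob-SARAH]
The batch sizes of Prob-SARAH also depend on the diameter of $\D$, through a double logarithm. Our construction needs only a ball whose radius exceeds a constant times the norms of the iterates and the values of the components. For Prob-SARAH these are at most polynomial in $n$, so the radius can be fixed before the schedule is chosen.
\end{remark}

\begin{remark}[Selecting the output]\label{rem:select}
Our schedules ensure $\sum_t\|\nabla f(\bx_t)\|^2\le9L\Delta$. Among any $72L\Delta/\varepsilon^2$ or more iterates, at least half then have gradient norm at most $\varepsilon/2$. Following \citet{ghadimi}, draw $O(\ell)$ of them at random, estimate each gradient to within $\varepsilon/4$, and return the iterate with the smallest estimate. By Lemma \ref{lem:pinelis}, this costs $O(\ell(n\wedge\ell\alpha^2/\varepsilon^2))$ gradients for $\varepsilon\le\alpha$ and adds at most $\delta$ to the failure probability. Only this post-processing uses $\varepsilon$.
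\end{remark}

\begin{remark}[Restarts]\label{rem:restart}
In the proof of Theorem \ref{thm:upper}, one could begin every stage at $\bx_0$. Each stage can then have $\vartheta_k=c/\ell$, and each succeeds with probability at least $1-\delta$. This is the usual doubling trick, and it is not a scheduled method.
\end{remark}

\section{Detailed Results on Complexity}\label{app:detail}

Replacing each $f_i(\bx)$ by $af_i(\bx/b)$, and rescaling the step sizes, preserves the class of methods. It also preserves $\theta_k$ and $L\Delta/\alpha^2$. In the lower bounds we may therefore assume $\bx_0=0$ and $L=\alpha=C_0$, where $C_0$ is the absolute constant in Proposition \ref{prop:instance}.

Define the \emph{effective step size}
\[
\bar\eta_t=\begin{cases}\eta_t-\eta_t^2/4,&\eta_t\le2,\\ 1,&\eta_t>2,\end{cases}
\qquad\text{so that}\qquad \tfrac12(\eta_t\wedge1)\le\bar\eta_t\le\eta_t\wedge1 .
\]
Fix an integer $k_0\ge1$. \emph{Stage} $k_0$ consists of the steps $t$ with $N_{t+1}\le2^{k_0}$. For $k>k_0$, stage $k$ consists of those with $2^{k-1}<N_{t+1}\le2^k$. Let $H_k$ be the sum of $\bar\eta_t$ over stage $k$. Then $H_k\le2^k$, and at most $2^k$ indices are drawn in stage $k$. In the next two propositions, $J\ge k_0$ satisfies $2^J\le\sqrt n/4$, and stage indices range over $k_0,\ldots,J$.

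\begin{proposition}[Hard instance]\label{prop:instance}
There are absolute constants $C_0,C_1\ge1$ with the following property. For each stage $k$, choose a slope $u_k\in[2^{-k},2^{-0.3k}]$ and one of two modes, which determine a gain $G_k$ and a loss $\Lambda_k$:
\begin{align*}
\text{passive:}&\quad G_k=0,&&\Lambda_k=u_k^2H_k;\\
\text{active:}&\quad G_k\in[0,u_k^2H_k]\text{ arbitrary},&&\Lambda_k=C_1u_k^32^k .
\end{align*}
Then, for every method with the given schedule, there is a problem that satisfies Assumption \ref{as:reg} with $L=\alpha=C_0$, has $f(0)=0$, and obeys
\begin{equation}\label{eq:values}
\min_{k'}\Big\{\sum_{k<k'}G_k-\sum_{k\le k'}\Lambda_k\Big\}-C2^{-0.3k_0}\ \le\ f\ \le\ \sum_k(G_k+\Lambda_k)+C2^{-0.3k_0}.
\end{equation}
On this problem, with probability at least $3/4$, every iterate with $N_t\le2^J$ has $\|\nabla f(\bx_t)\|\ge\min_ku_k$.
\end{proposition}

From now on, $k_0$ is large enough in terms of the normalized $\Delta$. Let
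\[
\mu_k(u)=u^2H_k\wedge C_1u^32^k
\]
be the smaller of the two losses at slope $u$.

\begin{proposition}[Bound for a given schedule]\label{prop:reserve}
Let $A_{k_0}=\Delta$ and $A_{k+1}=A_k+a_k$, where
\begin{equation}\label{eq:ak}
0\le a_k\le\frac{H_k^3}{8C_1^24^k}\wedge\frac{A_k}{20}.
\end{equation}
Suppose that $\bar\Delta\ge4A_{J+1}$, $0<\varepsilon\le2^{-0.3J}$, and
\begin{equation}\label{eq:solvent}
\sum_{k=k_0}^J\frac{\mu_k(\varepsilon)}{A_k}\le\frac14 .
\end{equation}
Then $R(2^J)\ge\varepsilon$.
\end{proposition}

The upper bounds rest on the next statement, in which $L$ and $\alpha$ are arbitrary.

\begin{proposition}[SARAH over an infinite run]\label{prop:sarah}
Run SARAH with $\eta_t=1/(4L)$ and deterministic epoch parameters with $b_j\ge100\ell K_j$. Draw batches with replacement, except that some checkpoints may be exact gradients of $f$. Suppose that
\begin{equation}\label{eq:heat}
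\alpha^2\sum_{j:\ \text{checkpoint not exact}}\frac{K_j}{B_j}\le\frac{L\Delta}{40\ell}.
\end{equation}
Then, on every instance, $\sum_{t\ge0}\|\nabla f(\bx_t)\|^2\le9L\Delta$ with probability at least $1-\delta$.
\end{proposition}

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is the inequality of \citet{pinelis} with predictable bounds. The same supermartingale is used in the proof of Theorem 3.2 of \citet{zhong}.

\begin{lemma}\label{lem:pinelis}
Let $\bz_m$ be martingale differences in a Euclidean space with respect to $(\mathcal F_m)$. Suppose that $\|\bz_m\|\le r_m$, where $r_m$ is $\mathcal F_{m-1}$-measurable and $\sum_mr_m^2\le V$ for a constant $V$. Then the partial sums $\mathbf S_m$ satisfy $\PP(\sup_m\|\mathbf S_m\|\ge a)\le2e^{-a^2/(2V)}$ for every $a>0$.
\end{lemma}

\begin{proof}
The Hessian of $\cosh(\lambda\|\cdot\|)$ has norm at most $\lambda^2\cosh(\lambda\|\cdot\|)$. Hence $g(z)=\EE[\cosh(\lambda\|\mathbf S_{m-1}+z\bz_m\|)\mid\mathcal F_{m-1}]$ satisfies $g'(0)=0$ and $g''\le\lambda^2r_m^2g$. This gives $g(1)\le g(0)\cosh(\lambda r_m)\le g(0)e^{\lambda^2r_m^2/2}$. Thus $\cosh(\lambda\|\mathbf S_m\|)\exp(-\lambda^2\sum_{m'\le m}r_{m'}^2/2)$ is a nonnegative supermartingale. Apply the maximal inequality with $\lambda=a/V$.
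\end{proof}

The second lemma builds the ramp for the clock. Let $t^*$ be the last index with $N_{t^*}\le2^J$.

\begin{lemma}[Clock]\label{lem:clock}
Let $u_k\in[2^{-k},2^{-0.3k}]$. There are points $0=s_0<\cdots<s_{t^*}$ and a compactly supported $1$-Lipschitz function $v:\RR\to[0,1]$ with the following properties.
\begin{enumerate}
\item $s_{t+1}=s_t+\eta_tv(s_t)$ for $t<t^*$, and $v(s_t)\ge\min_ku_k$ for $t\le t^*$.
\item Stage $k$ ends with a possibly empty run of \emph{steady} steps, for which $v(s_t)=u_k$. They sweep an interval $I_k$ on which $v\le u_k$, and
\[
u_k^2(H_k-2k-1)\le\int_{I_k}v\le u_k^2H_k .
\]
\item The integral of $v$ outside $\bigcup_kI_k$ is at most $C\sum_ku_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_0=u_{k_0}$. For $t$ in stage $k$, put $s_{t+1}=s_t+\eta_tv_t$, and let $v_{t+1}$ be the point of $[v_te^{-\bar\eta_t/2},v_te^{\bar\eta_t/2}]$ closest to $u_k$. Define
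\[
v(s)=\max_{t\le t^*}\,(v_t-|s-s_t|)_+ .
\]
We have $|v_{t+1}-v_t|\le\bar\eta_tv_t\le s_{t+1}-s_t$. Hence $v(s_t)=v_t$, and only the terms $t$ and $t+1$ matter on $[s_t,s_{t+1}]$. This proves the first property.

Call a step of stage $k$ steady if $v_t=u_k$, and transient otherwise. Over a steady step, direct integration gives $\int v=u_k^2\bar\eta_t$. In stage $k$ we have $v_t\in[2^{-k},1]$. Every transient step of the stage, except possibly the last, moves $\log v_t$ by exactly $\bar\eta_t/2$ toward $\log u_k$. So the transient steps contribute at most $2k+1$ to $H_k$. This proves the second property.

Over a transient step, $\int v\le C\bar\eta_tv_t^2$. This is at most $Cu_k^2$ if the step reaches $u_k$, and at most $C|v_{t+1}^2-v_t^2|$ otherwise. The sequence $v_t^2$ rises by at most $u_k^2$ in stage $k$, so its total variation is at most $3\sum_ku_k^2$. Finally, the integral of $v$ outside $[0,s_{t^*}]$ is $(v_0^2+v_{t^*}^2)/2$. These bounds prove the third property.
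\end{proof}

\section{Proofs of Main Theorems}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:instance}}]
We first work on the whole space, without projection. Step 7 adds the compact domain.

\medskip\noindent\textbf{Step 1: the well and the latch.}
Let $\sigma(z)=3z^2-2z^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. Then $0\le\sigma'\le3/2$. Let
\[
q(y)=\int_y^\infty(1-|z|/2)_+\,dz\in[0,2].
\]
We have $q'\le-1/2$ on $[-1,1]$, and $q(y)=(2-y)_+^2/4$ for $y\ge0$. For $\bw\in\RR^{\lfloor n/2\rfloor}$ and $y\in\RR$, set
\[
\pi(\bw,y)=1-(1-\sigma(\|\bw\|))(1-\sigma(y)),\qquad h(\bw,y)=\pi(\bw,y)\,(1+q(y)).
\]
These functions and their gradients are bounded and Lipschitz, with absolute constants. The definitions also give:
\begin{itemize}
\item[(a)] $h(0,0)=0$ and $\nabla h(0,0)=0$;
\item[(b)] $\nabla_\bw h$ is a multiple of $\bw$, and $\|\nabla_\bw h\|\le9/2$;
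\item[(c)] $|\partial_yh|\le6$, and $\partial_yh\le0$ when $y\le0$;
\item[(d)] if $\|\bw\|\ge1$ or $y\ge1$, then $\pi=1$ and $\partial_yh=q'(y)$.
\end{itemize}

\medskip\noindent\textbf{Step 2: the components.}
Take $s_t$, $v$ and $I_k$ from Lemma \ref{lem:clock}. For each active stage $k$, cut $I_k$ from left to right into \emph{cells} on which $\int v=8u_k$, leaving a remainder on which $\int v<8u_k$. Each cell has length at least $8$. Put
\[
\lambda_k=8u_k\Big(1+\frac{G_k}{u_k^2H_k}\Big)\in[8u_k,16u_k],\qquad M_k=4+3\cdot600^2u_k^22^k,
\]
with $0/0=0$. Let $z_j$ be the left end of cell $j$, and let $k(j)$ be its stage.

Call cell $j$ \emph{sparse} if $(z_j,z_j+8)$ contains an interval $(z,z+1/100)$ that is free of the points $s_t$. In that case put $\beta_j(s)=\sigma(100(s-z))$. Otherwise call it \emph{dense}, give it its own variables $(\bw_j,y_j)$, and put
\[
\beta_j(s)=\sigma(s-z_j),\qquad \gamma_j(s)=\sigma(s-z_j-1)\,\sigma(z_j+8-s).
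\]
The variable $\bx$ consists of the clock $s$ and all pairs $(\bw_j,y_j)$. With sums over the dense cells of stage $k$, let
\[
P_k=\sum_j\beta_j(s)\,q(y_j),\qquad Q_k=\sum_j\beta_j(s)\,(1-\pi(\bw_j,y_j))(1+q(y_j)).
\]
Let $\zeta(z)=\int_0^z\big(1\wedge(2-z')_+\big)\,dz'$. This function is the identity on $[0,1]$ and equals $3/2$ on $[2,\infty)$. Define
\begin{align*}
F(s)&=-\int_0^sv+\sum_{\text{all cells }j}\lambda_{k(j)}\beta_j(s),\\
f(\bx)&=F(s)+\sum_{k\text{ active}}\lambda_kM_k\big[\zeta(P_k/M_k)-\zeta(Q_k/M_k)\big].
\end{align*}
Note that $h=1+q-(1-\pi)(1+q)$. Hence, at any point where $P_k,Q_k\le M_k$ for all active $k$, the gradient of $f$ equals that of
\begin{equation}\label{eq:plain}
\hat f(\bx)=-\int_0^sv+\sum_{j\text{ sparse}}\lambda_{k(j)}\beta_j(s)+\sum_{j\text{ dense}}\lambda_{k(j)}\beta_j(s)\,h(\bw_j,y_j).
\end{equation}
The truncation by $\zeta$ serves only to control $f$ away from the trajectory. For $p\le\lfloor n/2\rfloor$, set
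\[
f_{2p-1}=f+\phi_p,\qquad f_{2p}=f-\phi_p,\qquad \phi_p(\bx)=\sum_{j\text{ dense}}\gamma_j(s)\sin(w_{j,p}).
\]
If $n$ is odd, set $f_n=f$. The components average to $f$, and $f(0)=0$.

\medskip\noindent\textbf{Step 3: derivatives and values.}
At each $s$, at most one cell has a nonzero derivative of $\beta_j$, and at most one has $\gamma_j\ne0$. So $F$ and $\phi_p$ have bounded and Lipschitz gradients, with absolute constants.

The Hessians of $P_k$ and $Q_k$, defined almost everywhere, are block diagonal apart from the terms of a single cell. Hence $P_k$ and $Q_k$ are $C$-smooth. They are also nonnegative, so $\|\nabla P_k\|^2\le CP_k$ and $\|\nabla Q_k\|^2\le CQ_k$. Since $\zeta$ is constant beyond $2$, the functions $M_k\zeta(P_k/M_k)$ and $M_k\zeta(Q_k/M_k)$ are $C$-smooth and have gradient norm at most $C\sqrt{M_k}$. The $k$th summand of $f$ is therefore $Cu_k$-smooth, with gradient norm at most
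\[
Cu_k\sqrt{M_k}\le C(u_k+u_k^22^{k/2})\le C2^{-k/10}.
\]
Summing over $k$ shows that every $f_i$ is $C$-smooth and $C$-Lipschitz.

We next bound the values. In an active stage, each cell changes $F$ by $8G_k/(u_kH_k)\in[0,8u_k]$. Within a cell or the remainder, $F$ varies by $O(u_k)$. The number of cells lies between $u_k(H_k-2k-1)/8-1$ and $u_kH_k/8$, and $u_k(2k+1)\le C$. So $F$ changes by $G_k+O(u_k)$ over $I_k$. Over any initial part of $I_k$, its change lies in $[-Cu_k,G_k+Cu_k]$. In a passive stage, $F$ decreases on $I_k$ by at most $\Lambda_k$. Outside the intervals $I_k$, its total variation is at most $C\sum_ku_k^2$.

The $k$th summand of $f$ vanishes when $s$ is to the left of $I_k$. Its absolute value is at most $\frac32\lambda_kM_k\le C_1u_k^32^k+96u_k$, where $C_1=72\cdot600^2$. Since $\sum_ku_k\le C2^{-0.3k_0}$, these bounds give \eqref{eq:values}.

\medskip\noindent\textbf{Step 4: the estimator error.}
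Steps $0,\ldots,t^*-1$ draw at most $T=2^J$ indices. Let $\mathcal E$ be the event that these draws lie in distinct pairs $\{2p-1,2p\}$ and avoid the unpaired index. Given the past, draw number $m+1$ violates this with probability at most $(2m+1)/(n-T)$. Hence $\PP(\mathcal E^c)\le T^2/(n-T)\le1/8$.

Fix a run in $\mathcal E$. For a drawn pair $p$, let $\xi_p=\pm1$ be the sign of $\phi_p$ in the component drawn. Since $\nabla_{\bw_j}f$ is a multiple of $\bw_j$, all coordinates $w_{j,p}$ stay zero until pair $p$ has been drawn. Every gradient of that component is therefore evaluated at a point where these coordinates vanish. At such a point, $\nabla\phi_p$ has entry $\gamma_j(s)$ in coordinate $w_{j,p}$ for each $j$, and all its other entries are zero.

Let $\be_t=\bnu_t-\nabla f(\bx_t)$. Line 4 of Algorithm \ref{alg} now gives three facts.
\begin{itemize}
\item[(i)] $\be_t$ vanishes in the coordinates $s$ and $y_j$.
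\item[(ii)] Its entry $(\be_t)_{j,p}$ in coordinate $w_{j,p}$ is zero, unless pair $p$ was drawn at a step at which the clock had already passed $z_j+1$.
\item[(iii)] $\sum_p\xi_p(\be_t)_{j,p}$ equals $\gamma_j$ evaluated at the clock coordinate of $\bx_t$.
\end{itemize}

We claim that, for every $t\le t^*$,
\begin{equation}\label{eq:claim}
\text{the clock of $\bx_t$ is $s_t$,\qquad and\qquad $P_k(\bx_t),\,Q_k(\bx_t)\le M_k$ for all active $k$.}
\end{equation}
This holds at $t=0$. We argue by induction and assume it at all times before $t$. All steps leading to $\bx_t$ then use the gradient of $\hat f$ in \eqref{eq:plain}. Step 5 concerns the iterates up to and including $\bx_t$.

\medskip\noindent\textbf{Step 5: a cell with few samples is latched.}
Fix a dense cell $j$ of stage $k$. Write $u=u_k$, $\lambda=\lambda_k$ and $r_\tau=s_\tau-z_j$. By (a), (i) and (ii),
\begin{equation}\label{eq:rest}
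(\bw_j,y_j)=(0,0)\quad\text{at every time $\tau$ with }r_\tau\le1 .
\end{equation}
Call the cell \emph{good} if at most $m=(600u)^{-2}$ indices are drawn at the steps with $0\le r_\tau<8$. Suppose that it is good. Since it is dense, each step with $0\le r_\tau\le7$ satisfies $\eta_\tau u=r_{\tau+1}-r_\tau\le1/100$.

\emph{The block leaves the well.} Let $Z_\tau$ be the value of $-\sum_p\xi_pw_{j,p}$ at time $\tau$. While $r_\tau\le7$, the vector $\bw_j$ has at most $m$ nonzero entries, by (b) and (ii). So (b) gives
\[
\Big|\sum_p\xi_p\,\partial_{w_{j,p}}\hat f\Big|\le\sqrt m\cdot\tfrac92\lambda\le\frac{72}{600}<\frac17 .
\]
Together with (iii), this shows that for $0\le r_\tau\le7$,
\[
u(Z_{\tau+1}-Z_\tau)\ge(r_{\tau+1}-r_\tau)\Big(\gamma_j(s_\tau)-\frac17\Big).
\]
We have $\gamma_j\ge0$, and $\gamma_j(s_\tau)=1$ when $2\le r_\tau\le7$. Some $r_\tau$ lies in $(2,3)$. Hence, whenever $5\le r_\tau\le7$, we have $uZ_\tau\ge(r_\tau-3)-1\ge1$. At these times, Cauchy--Schwarz gives
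\[
\|\bw_j\|\ge Z_\tau/\sqrt m\ge1 .
\]

\emph{The latch closes.} By (i), $y_j$ follows exact gradient steps. By (c), each step with $r_\tau\le7$ moves it by at most $6\cdot16/100<1$, and does not decrease it if $y_j\le0$. So $y_j\ge-1$ throughout these steps. For $5\le r_\tau\le7$, property (d) gives the update
\begin{equation}\label{eq:latch}
y_j\leftarrow y_j-\eta_\tau\lambda\,q'(y_j).
\end{equation}
While $y_j\le1$, this adds at least $4(r_{\tau+1}-r_\tau)$. Thus $y_j\ge1$ at the first time with $r_\tau\ge6$.

\emph{The latch stays closed.} By (d), the update \eqref{eq:latch} applies from then on, whatever happens to $\bw_j$. So $y_j$ never decreases and $\pi(\bw_j,y_j)=1$. Each step multiplies $q(y_j)$ by $(1-\eta_\tau\lambda/2)_+^2\le e^{-\eta_\tau\lambda}$. In particular, $q(y_j)$ never increases again, and
\begin{equation}\label{eq:decay}
q(y_j)\le e^{-8(r_\tau-7)}\qquad\text{when $r_\tau\ge8$ and $s_\tau\in I_k$.}
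\end{equation}

\medskip\noindent\textbf{Step 6: closing the induction.}
At most $600^2u_k^22^k$ dense cells of stage $k$ are not good. Each cell contributes at most $3$ to $P_k$ or $Q_k$. Cells with $r_t\le0$ contribute nothing, and at most one cell has $0<r_t<8$. Good cells with $r_t\ge8$ contribute nothing to $Q_k$. Their left ends are at least $8$ apart, so by \eqref{eq:decay} their total contribution to $P_k$ is less than $1$ while $s_t\in I_k$. At the right end of $I_k$, every cell of the stage has $r_t\ge8$, and this total cannot increase afterwards. Therefore $P_k(\bx_t),Q_k(\bx_t)\le M_k$.

For a sparse cell, $\beta_j'(s_\tau)=0$ for all $\tau$. For a dense cell, $\beta_j'(s_\tau)\ne0$ implies $h(\bw_j,y_j)=0$, by \eqref{eq:rest}. Thus $\partial_sf(\bx_\tau)=-v(s_\tau)$ at each time at which \eqref{eq:claim} has been established. By (i) and Lemma \ref{lem:clock}, the clock of $\bx_t$ is $s_t$. This proves \eqref{eq:claim}. It follows that, on $\mathcal E$,
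\[
\|\nabla f(\bx_t)\|\ge v(s_t)\ge\min_ku_k\qquad\text{for all }t\le t^*.
\]

\medskip\noindent\textbf{Step 7: a compact domain.}
Choose $\rho\ge1+\max_i\sup|f_i|$ so large that $\max_{t\le t^*}\|\bx_t\|<\rho$ with probability at least $7/8$. Multiply each component by $1-\sigma(\|\bx\|/\rho-1)$, and let $\D$ be the ball of radius $3\rho$ about the origin. The derivative bounds remain absolute, which defines $C_0$. The bounds \eqref{eq:values} persist, because their interval contains $0$.

The new objective vanishes outside the ball of radius $2\rho$. So it has a minimizer in the interior of $\D$, and projection does not change its value. The run is unchanged as long as it stays in the ball of radius $\rho$. This event and $\mathcal E$ hold together with probability at least $3/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:reserve}}]
Define $\bar u_k\ge0$ by $C_1\bar u_k^32^k=a_k$. The first bound in \eqref{eq:ak} gives $\bar u_k^2H_k\ge2a_k$, so $\mu_k(\bar u_k)=a_k$. The second gives $A_k\le\Delta\cdot1.05^{k-k_0}\le2^{0.1k}$, provided $\Delta\le2^{0.1k_0}$. Hence $\bar u_k\le2^{-0.3k}$.

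Apply Proposition \ref{prop:instance} with $u_k=\max\{\bar u_k,\varepsilon,2^{-k}\}$ and the following modes. Write $\mu_k'=\mu_k(\varepsilon)+2^{-k}$.
\begin{itemize}
\item If $u_k=\bar u_k$, make the stage active with $G_k=2a_k$. Then $\Lambda_k=a_k$.
\item Otherwise take $G_k=0$ and the mode with the smaller loss. Then $a_k\le\Lambda_k=\mu_k(u_k)\le\mu'_k$, because $\mu_k$ is nondecreasing and $\mu_k(2^{-k})\le4^{-k}H_k\le2^{-k}$.
\end{itemize}
In both cases,
\[
G_k-\Lambda_k\ge a_k-2\mu_k',\qquad \Lambda_k\le a_k+\mu_k',\qquad G_k+\Lambda_k\le3a_k+\mu_k'.
\]
For large $k_0$, the error term in \eqref{eq:values} and the terms $2^{-k}$ together contribute at most $\Delta/4$. Since $A_k$ is nondecreasing, \eqref{eq:solvent} gives $\sum_{k\le k'}\mu_k(\varepsilon)\le A_{k'}/4$ for every $k'$. Therefore
\[
\min f\ge\min_{k'}\Big\{A_{k'}-\Delta-\frac{A_{k'}}{20}-\frac{A_{k'}}2\Big\}-\frac\Delta4\ge-\Delta,
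\qquad
\max f\le3(A_{J+1}-\Delta)+\frac{A_J}4+\frac\Delta4 .
\]
The initial gap is thus at most $\Delta$, and the range is at most $4A_{J+1}\le\bar\Delta$. With probability at least $3/4>\delta$, all iterates within budget $2^J$ have gradient norm at least $\varepsilon$. Hence $R(2^J)\ge\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Take every $a_k$ as large as \eqref{eq:ak} allows. This sequence does not depend on $J$. Put $p_k=a_k/A_k^3$. Since $A_{k+1}\le1.05A_k$,
\begin{equation}\label{eq:telescope}
\sum_kp_k\le1.05^3\int_\Delta^\infty\frac{dA}{A^3}\le\frac1{\Delta^2}.
\end{equation}
Fix $J\ge k_0$ with $2^J\le\sqrt n/4$, and let $\varepsilon=2R(2^J)$. This number is positive, because \eqref{eq:solvent} holds for all small arguments. If $\varepsilon>2^{-0.3J}$, then $\theta_J\le C\Delta2^{-0.1J}$. Since $\Delta\le2^{0.1k_0}$, such indices contribute at most $C$ to $\sum_J\theta_J^2$.

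Otherwise \eqref{eq:solvent} must fail, by Proposition \ref{prop:reserve}. As $\sum_{m\ge0}2^{-m/3}<5$, some $k\le J$ has $\mu_k(\varepsilon)\ge A_k2^{(k-J)/3}/20$. Both terms in the definition of $\mu_k(\varepsilon)$ are at least this large. Cubing the first resulting inequality and squaring the second gives
\[
\frac{H_k^3}{4^kA_k^3}\ge\frac{c\,2^{J-k}}{(\varepsilon^32^J)^2},\qquad
\frac1{A_k^2}\ge\frac{c\,2^{4(J-k)/3}}{(\varepsilon^32^J)^2}.
\]
Up to an absolute constant, $p_k$ is the smaller of the two left sides. Hence
\[
\theta_J^2\le\frac{C\Delta^2}{(\varepsilon^32^J)^2}\le C\Delta^2\sum_{k=k_0}^J2^{k-J}p_k .
\]
Summing over $J$ and using \eqref{eq:telescope} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sarah}}]
Write $W=L\Delta$, $\eta=1/(4L)$ and $\be_t=\bnu_t-\nabla f(\bx_t)$. Assumption \ref{as:reg} gives the standard descent inequality
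\[
f(\bx_{t+1})\le f(\bx_t-\eta\bnu_t)\le f(\bx_t)-\frac\eta2\Big(\|\nabla f(\bx_t)\|^2+\frac34\|\bnu_t\|^2-\|\be_t\|^2\Big).
\]
So, for every $t$,
\begin{equation}\label{eq:descent}
\sum_{t'\le t}\Big(\|\nabla f(\bx_{t'})\|^2+\frac34\|\bnu_{t'}\|^2\Big)\le8W+\sum_{t'\le t}\|\be_{t'}\|^2 .
\end{equation}

A sample drawn at step $t$ of epoch $j$ adds a conditionally centered vector $\bz$ to $\be_t$ and to every later error of that epoch. For a checkpoint sample, $\|\bz\|\le2\alpha/B_j$. An exact checkpoint adds nothing. For a mini-batch sample,
\[
\|\bz\|\le\frac{2L\|\bx_t-\bx_{t-1}\|}{b_j}\le\frac{\|\bnu_{t-1}\|}{b_j},
\]
because $\|\bx_t-\bx_{t-1}\|\le2\eta\|\bnu_{t-1}\|$ for any compact $\D$.

Fix a finite horizon, and take one copy of $\RR^d$ for each step. Lift each $\bz$ to the vector that equals $\bz$ in the copies of the steps it affects and is zero elsewhere. This multiplies its squared norm by at most $K_j$. After step $t$, the sum of the lifted vectors equals $\be_{t'}$ in copy $t'$, for every $t'\le t$.

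Let $\tau$ be the first $t$ with $\sum_{t'\le t}\|\bnu_{t'}\|^2>12W$, and keep only the samples drawn at steps $t\le\tau$. The event $\{t\le\tau\}$ is known before step $t$. So the lifted vectors are martingale differences with predictable bounds, and the squares of these bounds sum to at most
\[
\frac{12W}{100\ell}+\frac{4W}{40\ell}\le\frac W{4\ell}.
\]
Apply Lemma \ref{lem:pinelis} with $a=\sqrt W$, and let the horizon tend to infinity. With probability at least $1-\delta$, we get $\sum_{t'\le t}\|\be_{t'}\|^2\le W$ for all finite $t\le\tau$. On this event the right side of \eqref{eq:descent} is at most $9W$, so $\sum_{t'\le t}\|\bnu_{t'}\|^2\le12W$ for all such $t$. Hence $\tau=\infty$, and \eqref{eq:descent} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $\Gamma=L\Delta/\alpha^2$, and let $k_1$ be the least integer with $2^{k_1}\ge C\ell^4(\Gamma+\Gamma^{-2})$. For $k\ge k_1$, put
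\[
S_k=\big\lceil9\Gamma^{1/3}(2^k\vartheta_k)^{2/3}+2^{k/2}\big\rceil .
\]
In stage $k$, run $\lceil S_k/K\rceil$ epochs of SARAH with
\[
K=\Big\lfloor\frac{2^k}{1200\ell S_k}\Big\rfloor,\qquad b=100\ell K,\qquad B=Kb .
\]
The choice of $k_1$ gives $K\ge1$, and $S_k\ge2^{k/2}$ gives $K\le S_k$. So the stage has between $S_k$ and $2S_k$ steps. An epoch costs at most $3Kb$ gradients, so the stage costs at most $6S_kb\le2^{k-1}$. It therefore ends within total budget $2^k$.

The stage contributes at most
\[
\frac{2\alpha^2S_k}{100\ell K^2}\le\frac{C\ell\alpha^2S_k^3}{4^k}\le C\ell\big(L\Delta\vartheta_k^2+\alpha^22^{-k/2}\big)
\]
to the left side of \eqref{eq:heat}. The hypothesis on $(\vartheta_k)$ and the choice of $k_1$ thus imply \eqref{eq:heat}. On the event in Proposition \ref{prop:sarah}, each stage $k$ contains an iterate with $\|\nabla f\|^2\le9L\Delta/S_k$. When $\vartheta_k>0$, this is at most $(L\Delta\alpha/(2^k\vartheta_k))^{2/3}$. Hence $\theta_k\ge\vartheta_k$.
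\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:test}}]
The integral is finite exactly when $\sum_{j\ge0}\varphi(2^j)^{-2}$ is. The integers $k(j)=\lceil\log_2(C'8^j\varphi(2^j))\rceil$ are strictly increasing in $j$.

If the first statement holds, then $R(2^{k(j)})\le2^{-j}$, so $\theta_{k(j)}\ge L\Delta\alpha/(2C'\varphi(2^j))$. Apply Theorem \ref{thm:lower} and let $n\to\infty$ to see that the series converges.

Conversely, suppose that it converges. Set $\vartheta_{k(j)}=L\Delta\alpha\,8^{j+1}2^{-k(j)}$, and set all other $\vartheta_k$ to zero. For large $C'$, Theorem \ref{thm:upper} applies and gives $R(2^{k(j)})\le2^{-j-1}$. For $\varepsilon\in(2^{-j-1},2^{-j}]$, we obtain $\Comp(\varepsilon,\delta)\le2^{k(j)}\le2C'\varepsilon^{-3}\varphi(1/\varepsilon)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:price}}]
\emph{Upper bound.} In this part, constants may depend on $\delta$. We use the stages in the proof of Theorem \ref{thm:upper}, with one change. A stage may instead spend its budget on epochs with exact checkpoints, $K=\lceil\sqrt n\rceil$ and $b=100\ell K$. It does so whenever this gives more steps. Such epochs cost $O(n)$ each and add nothing to \eqref{eq:heat}. Every stage now has at least $c2^k/\sqrt n$ steps. For $2^k\ge Cn$ this follows from the new option, and otherwise it follows from $S_k\ge2^{k/2}$.

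First take $\vartheta_k=c/\sqrt{\log n}$ for $2^k\le n^2$, and $\vartheta_k=0$ afterwards. For $2^k>n^2$ and large $n$, we have $2^k/\sqrt n\ge2^{3k/4}\ge\Gamma^{1/3}2^{2k/3}$. So every stage has at least
\[
c\max\Big\{\Gamma^{1/3}\big(2^k/\sqrt{\log n}\big)^{2/3},\ 2^k/\sqrt n\Big\}
\]
steps. By Proposition \ref{prop:sarah}, $9L\Delta/\varepsilon^2$ steps suffice. Hence $\Comp(\varepsilon,\delta)\le C\sqrt{\log n}\,T^*(\varepsilon)+2^{k_1}$.

If $\bar\Delta<\infty$, we can instead design the stages with $\bar\Delta$ in place of $\Delta$ and with $\vartheta_k=c$ for all $k$. Every stage starts at a point with gap at most $\bar\Delta$, so Proposition \ref{prop:sarah} applies to each stage separately. The threshold $2^{k_1}$ grows by a factor of at most $2\bar\Delta/\Delta$. This gives $\Comp(\varepsilon,\delta)\le C(\bar\Delta/\Delta)(T^*(\varepsilon)+2^{k_1})$.

Choose $\varepsilon_0$ so that $T^*(\varepsilon_0)\ge2^{k_1}$ for all $n$. The better of the two schedules gives the upper bound.

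\medskip
\emph{Lower bound.} Suppose that a method has $\Comp(\varepsilon,\delta)\le\kappa T^*(\varepsilon)$ for all $\varepsilon\le\varepsilon_0$. Let $J=\lfloor\log_2(\sqrt n/4)\rfloor$ and $J'=\lfloor J/2\rfloor$. We may assume $\kappa\le\sqrt J$. For large $n$ and $k\ge J/4$, we then have $(\kappa L\Delta\alpha/2^k)^{1/3}\le\varepsilon_0$, and so $\theta_k\ge1/\kappa$.

Normalize as in Appendix \ref{app:detail}, and use Proposition \ref{prop:reserve} with $\Delta/4$ in place of $\Delta$. Take each $a_k$ as large as possible subject to \eqref{eq:ak} and $A_{k+1}\le\bar\Delta/4$.

If $A_{J'+1}<\bar\Delta/4$, the extra constraint has no effect up to stage $J'$. The proof of Theorem \ref{thm:lower} then gives $\sum_{k=k_0}^{J'}\theta_k^2\le C$. Hence $\kappa\ge c\sqrt J$.

Otherwise $A_k=\bar\Delta/4$ for all $k>J'$. Choose $\varepsilon$ with $\varepsilon^32^J=c(\Delta\sqrt J\wedge\bar\Delta)$. For large $n$, this gives $\varepsilon\le2^{-0.3J}$. If $c$ is small, then
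\[
\sum_{k=k_0}^J\frac{\mu_k(\varepsilon)}{A_k}\le8C_1\varepsilon^3\Big(\frac{2^{J'}}\Delta+\frac{2^J}{\bar\Delta}\Big)\le\frac14 .
\]
So $R(2^J)\ge\varepsilon$, and $\kappa\ge1/\theta_J\ge c(\sqrt J\wedge\bar\Delta/\Delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:storm}}]
Here constants may depend on the schedule and on $L,\alpha,\Delta$. The hypothesis gives $\sum_{k'\le k}H_{k'}=\Theta(2^{2k/3})$. Hence $H_k\le C2^{2k/3}$. Also, every sufficiently late window of $C$ consecutive stages contains one with $H_k\ge c2^{2k/3}$. Taking each $a_k$ maximal in \eqref{eq:ak} therefore gives $A_k\ge ck$, and
\[
\sum_{k=k_0}^J\frac{\mu_k(\varepsilon)}{A_k}\le C\varepsilon^2\sum_{k=k_0}^J\frac{2^{2k/3}}k\le\frac{C\varepsilon^22^{2J/3}}J .
\]
For large $J$, Proposition \ref{prop:reserve} gives $R(2^J)\ge c\sqrt J\,2^{-J/3}$. Take $J=\lceil\log_2T\rceil$ and use the fact that $R$ is nonincreasing.
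\end{proof}

\end{document}
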